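\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Variational Characterizations and Accelerated Computation of Classical and Sandwiched $\alpha$-Capacity for $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $\alpha$-mutual information ($\alpha$-MI) and $\alpha$-capacity of order $\alpha>1$.
We extend the reverse-channel characterizations of the Sibson, Augustin--Csisz\'ar, and Lapidoth--Pfister MI to finite-dimensional classical--quantum channels with the sandwiched R\'enyi divergence.
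We then give an algorithm that computes the sandwiched $\alpha$-capacity within $\varepsilon$ in $\tilde O(\max\{\alpha,\alpha/(\alpha-1)\}/\sqrt{\varepsilon})$ passes over the channel, assuming exact arithmetic and exact matrix functions. The number of passes depends only polylogarithmically on the input size and the output dimension.
For classical channels the bound improves to $\tilde O(1+1/\sqrt{\alpha\varepsilon})$, whereas Arimoto's alternating optimization algorithm can need $\Omega(1/(\alpha\varepsilon))$ iterations.
The classical bound is optimal up to logarithmic factors among deterministic message-passing algorithms that treat symbols symmetrically and return an input distribution.
\end{abstract}

\section{Introduction}
The Sibson, Arimoto, Augustin--Csisz\'ar, and Lapidoth--Pfister mutual information (MI) are extensions of the Shannon MI with a parameter $\alpha$.
For $\alpha>1$ they have the same maximum over input distributions \cite{csiszar,AM}. This maximum, the \textit{$\alpha$-capacity}, determines the exponent of correct decoding at rates above capacity.
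For a classical--quantum (cq) channel, the same role is played by the $\alpha$-capacity built from the sandwiched R\'enyi divergence \cite{MO}. In that setting no closed form is known even for the Sibson MI.

Arimoto \cite{arimoto} computed the classical $\alpha$-capacity by alternating optimization (AO).
Kamatsuka, Kazama, and Yoshida \cite{KKY} wrote each classical $\alpha$-MI with $\alpha>1$ as a maximum over reverse channels, derived further AO algorithms, and proved global convergence for the Lapidoth--Pfister capacity. Their estimates give an error $O(1/N)$ after $N$ iterations. In their experiments Arimoto's algorithm, which they call S1, was the fastest.
The Lapidoth--Pfister characterization was later extended to $\alpha\in(1/2,1)$ \cite{KY}, and linear rates were proved for some $\alpha$-MI at a fixed input \cite{tsai,burri}.
For cq capacities, recent algorithms \cite{CTL,LC,CL} treat the Petz divergence with $\alpha<1$. They give the rate $O(1/N)$, or $O(N^{1-3/(2\alpha)})$ for $\alpha\in[1/2,1)$ with a factor exponential in the capacity.
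At order zero the classical problem is a packing linear program, for which $\tilde O(1/\varepsilon)$ iterations now suffice \cite{DK}.
For sandwiched quantities there are first-order methods with asymptotic guarantees at a fixed input \cite{YCL}, and interior-point methods for $\alpha\le2$ whose iteration bounds grow polynomially with the dimension \cite{HSF}.
For the capacity with $\alpha>1$, we know of no published rate better than $1/N$ whose constants are polylogarithmic in the alphabet sizes, even for classical channels.
Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\caption{Iterations or passes for accuracy $\varepsilon$, with logarithmic factors omitted}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Capacity & Earlier work & This work\\
\midrule
Classical, $\alpha>1$ & $1/\varepsilon$ for fixed $\alpha$ \cite{arimoto,KKY} & $1+1/\sqrt{\alpha\varepsilon}$\\
cq, Petz, $\alpha<1$ & $1/(\alpha\varepsilon)$ \cite{CL} & not treated\\
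cq, sandwiched, $\alpha>1$ & interior-point methods for $\alpha\le2$ \cite{HSF} & $\max\{\alpha,\alpha/(\alpha-1)\}/\sqrt{\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, all for $\alpha>1$, are the following.
\begin{itemize}
\item We define a noncommutative reverse channel with which the three reverse-channel characterizations in \cite[Thms 1--3]{KKY} hold for every finite-dimensional cq channel (Theorem~\ref{thm:vc}).
\item We give an algorithm for the classical and the sandwiched $\alpha$-capacity whose error decays quadratically in the number of passes, up to logarithmic factors. It returns an input distribution and an output state that bracket the capacity (Theorem~\ref{thm:main}).
\item We show that the rate $1/N$ is tight for S1 (Proposition~\ref{prop:S1}). For classical channels, we show that our rate is optimal up to logarithmic factors within a class of symmetric algorithms that contains S1 (Theorem~\ref{thm:lower}).
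\end{itemize}

The outer iteration is the accelerated scheme of Nesterov in the form of Auslender and Teboulle \cite{AT}.
Smoothness relative to the entropy is not enough to accelerate such a scheme \cite{AO}, so we use operator monotonicity in two ways.
First, a repair step keeps all the radius constraints nearly satisfied. It raises violated weights multiplicatively, an idea that goes back to Luby and Nisan \cite{LN}.
Second, a Bregman term that the usual analysis discards absorbs the error of the input update (Lemma~\ref{lem:cancel}).
In the sandwiched case the objective has no closed form, so the linearization of each constraint is recomputed in an inner loop.

\section{Preliminaries}
A cq channel is a family of density matrices $\rho_x$ on $\mathbb C^d$, indexed by $n$ input symbols, where $n,d\ge2$. We assume $\sum_x\rho_x>0$, so that no output dimension is unused.
A classical channel $W$ corresponds to $\rho_x=\mathrm{diag}\,W(\cdot|x)$.
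Logarithms are natural, $\id$ is the identity matrix, $\|\cdot\|_q$ is the Schatten norm, and $|w|=\sum_xw_x$.

Throughout, $\alpha>1$. To treat two divergences together, fix $z\in\{1,\alpha\}$ and put
\begin{equation}
s=\frac{\alpha-1}{z},\qquad \beta=\frac1{1+s},\qquad b=1-\beta=s\beta .
\end{equation}
For matrices $Z>0$ and states $\sigma>0$, define
\begin{equation}
h_x(Z)=\bigl\|\rho_x^{\alpha/2z}Z\rho_x^{\alpha/2z}\bigr\|_z,\qquad D_x(\sigma)=\frac1s\log h_x(\sigma^{-s}).
\end{equation}
Then $D_x(\sigma)$ is the R\'enyi divergence of order $\alpha$ of $\rho_x$ from $\sigma$: sandwiched for $z=\alpha$ and Petz for $z=1$. Both are nonnegative and have infimum zero. They reduce to the classical divergence for diagonal matrices.

\begin{definition}
For an input distribution $p$ and $t>0$, let
\begin{equation}
I^{(t)}(p)=\inf_\sigma\frac1t\log\sum_xp_xe^{tD_x(\sigma)},\qquad I^{(0)}(p)=\inf_\sigma\sum_xp_xD_x(\sigma).
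\end{equation}
The \textit{Sibson}, \textit{Lapidoth--Pfister}, and \textit{Augustin--Csisz\'ar MI} are $I^{\rm S}_\alpha=I^{(\alpha-1)}$, $I^{\rm LP}_\alpha=I^{(1-1/\alpha)}$, and $I^{\rm C}_\alpha=I^{(0)}$.
The \textit{$\alpha$-capacity} is $C_\alpha=\inf_\sigma\max_xD_x(\sigma)$.
\end{definition}

The expression for $I_\alpha^{\rm LP}$ results from carrying out the minimization over the input marginal in the usual definition.
We have $I^{\rm C}_\alpha\le I^{\rm LP}_\alpha\le I^{\rm S}_\alpha\le C_\alpha$. For classical channels and for $z=\alpha$, all three have supremum $C_\alpha$ \cite{csiszar,MO}.
We write $I=I^{(s)}$, which is $I^{\rm LP}_\alpha$ for $z=\alpha$ and $I^{\rm S}_\alpha$ for $z=1$.
We also write $E=e^{C_\alpha}$. Since $h_x(\id)\le1$, the choice $\sigma=\id/d$ shows that $1\le E\le d$.

The function $h_x$ is convex, increasing, and homogeneous of degree one. Let
\[
\cA_x=\{A\ge0:\ \Tr AZ\le h_x(Z)\text{ for all }Z>0\}.
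\]
This convex set contains the gradient $A_x(Z)$ of $h_x$, and $\Tr A_x(Z)Z=h_x(Z)$.
For $z=1$ the gradient is $\rho_x^\alpha$. For $z=\alpha$ it is given by
\begin{equation}\label{eq:grad}
Z^{1/2}A_x(Z)Z^{1/2}=G_x^\alpha/h_x(Z)^{\alpha-1},\qquad G_x=Z^{1/2}\rho_xZ^{1/2},\qquad h_x(Z)=\|G_x\|_\alpha .
\end{equation}

We use two trace inequalities. For $G,M\ge0$ and $q\ge1$, the Araki--Lieb--Thirring inequality \cite{araki} states that $\Tr(M^{1/2}GM^{1/2})^q\le\Tr G^qM^q$. For $z=\alpha$ and $M>0$, it gives
\begin{equation}\label{eq:ALT}
h_x(Z^{1/2}MZ^{1/2})^\alpha\le h_x(Z)^{\alpha-1}\Tr\bigl[Z^{1/2}A_x(Z)Z^{1/2}M^\alpha\bigr].
\end{equation}
Epstein's theorem \cite{epstein} states that $\sigma\mapsto\Tr(K^*\sigma^sK)^{1/s}$ is concave on positive matrices for every matrix $K$ and $0<s\le1$.

Finally, let $\phi(S)=-\Tr S^\beta/(\beta b)$. Its gradient is $-S^{-b}/b$. The representation $S^{-b}=\frac{\sin\pi b}{\pi}\int_0^\infty\lambda^{-b}(S+\lambda)^{-1}d\lambda$ shows that $S\mapsto S^{-b}$ is operator decreasing and operator convex. In particular,
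\begin{equation}\label{eq:dom}
\Tr AS^{-b}\le\nu^{-b}\Tr A^\beta\qquad\text{if }S>0,\ \nu>0,\ S\ge\nu A\ge0 .
\end{equation}
The same representation gives the Hessian of $\phi$,
\[
H_S[A,B]=\frac{\sin\pi b}{\pi b}\int_0^\infty\lambda^{-b}\Tr\bigl[(S+\lambda)^{-1}A(S+\lambda)^{-1}B\bigr]d\lambda ,
\]
which has the following properties.
\begin{itemize}
\item[(H1)] $H_S[A,B]\ge0$ whenever $A,B\ge0$.
\item[(H2)] For Hermitian $\Delta$, $H_S[\Delta,\Delta]$ is nonnegative and nonincreasing in $S$. Also $H_{cS}=c^{-1-b}H_S$ and $H_{\id}[\Delta,\Delta]=\Tr\Delta^2$.
\item[(H3)] $H_S[S,B]=\Tr S^{-b}B$.
\end{itemize}
Let $\cB(Y,T)=\int_0^1(1-t)H_{T+t(Y-T)}[Y-T,Y-T]\,dt$ be the Bregman divergence of $\phi$. For $Y\ge0$ and $Z>0$,
\begin{equation}\label{eq:fenchel}
\beta\Tr YZ+b\Tr Z^{-1/s}-\Tr Y^\beta=\beta b\,\cB(Y,Z^{-1/b})\ge0 .
\end{equation}

\section{Variational Characterizations of $\alpha$-MI}
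A classical reverse channel is a joint distribution divided by its output marginal. We use the following analogue.

\begin{definition}
A \textit{reverse channel of order $\alpha$} is a family
\[
M_x=\tau^{-\frac{\alpha-1}{2\alpha}}\,\tau_x^{\frac{\alpha-1}{\alpha}}\,\tau^{-\frac{\alpha-1}{2\alpha}},\qquad\text{where }\tau_x\ge0\text{ and }\tau=\sum_x\tau_x>0 .
\]
\end{definition}

\begin{theorem}\label{thm:vc}
Let $\alpha>1$, $z=\alpha$, and $p_x>0$ for all $x$. With maxima taken over reverse channels of order $\alpha$,
\begin{align}
I^{\rm S}_\alpha(p)&=\max_M\frac{\alpha}{\alpha-1}\log\sum_xp_x^{1/\alpha}\Tr\rho_xM_x,\label{eq:vcS}\\
I^{\rm C}_\alpha(p)&=H(p)+\max_M\frac{\alpha}{\alpha-1}\sum_xp_x\log\Tr\rho_xM_x,\\
I^{\rm LP}_\alpha(p)&=\max_M\frac{2\alpha-1}{\alpha-1}\log\sum_x\bigl(p_x\Tr\rho_xM_x\bigr)^{\frac{\alpha}{2\alpha-1}},\label{eq:vcLP}
\end{align}
where $H(p)$ is the Shannon entropy.
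\end{theorem}
\begin{proof}
See Appendix~\ref{app:vc}.
\end{proof}

\begin{remark}
For diagonal matrices, $\Tr\rho_xM_x=\sum_yW(y|x)r_{X|Y}(x|y)^{1-1/\alpha}$, and \eqref{eq:vcS}--\eqref{eq:vcLP} become the formulas of \cite[Thms 1--3]{KKY}.
Equation \eqref{eq:vcS} can be read as an explicit form of the duality of Pisier's vector-valued Schatten norms \cite{pisier}. The stationarity equation in the proof is of the kind used in \cite{HT}.
\end{remark}

The algorithm works with a second variational expression, in which the input weights are not normalized. For $S>0$ and a positive vector $w$, let
\begin{equation}
f(S,w)=\phi(S)+|w|/b .
\end{equation}
For $\delta>0$, call $(S,w)$ \textit{$\delta$-admissible} if $S=c\id+\sum_xw_xA_x$ for some $A_x\in\cA_x$ and $0<c\le\delta$.

\begin{prop}\label{prop:weak}
For every distribution $p$ and all $A_x\in\cA_x$, we have $\Tr(\sum_xp_xA_x)^\beta\le e^{bI(p)}$. In particular, $\Tr A_x^\beta\le1$.
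Every $\delta$-admissible pair satisfies
\begin{equation}\label{eq:weak}
-\beta f(S,w)\le e^{I(w/|w|)}+d\delta^\beta/b .
\end{equation}
\end{prop}
\begin{proof}
Given a state $\sigma$, let $c=(\sum_xp_xh_x(\sigma^{-s}))^\beta$. Equation \eqref{eq:fenchel} with $Z=(c\sigma)^{-s}$ gives $\Tr(\sum_xp_xA_x)^\beta\le\beta c+bc=c$. Taking the infimum over $\sigma$ proves the first claim, and a point mass $p$ gives the second.
For an admissible pair, subadditivity of $t^\beta$ and the AM--GM inequality give
\[
\Tr S^\beta\le d\delta^\beta+|w|^\beta e^{bI(w/|w|)}\le d\delta^\beta+\beta|w|+be^{I(w/|w|)},
\]
which is \eqref{eq:weak}.
\end{proof}

\section{Accelerated Algorithm}
\subsection{Algorithm for Computing $\alpha$-Capacity}
Given $\varepsilon\in(0,1]$, set
\begin{equation}
N=2+\Bigl\lceil30\sqrt{\beta\log(nd)/\varepsilon}\Bigr\rceil,\qquad
\mu=\frac{b\varepsilon}{8d},\qquad\delta=\mu^{1/\beta},
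\end{equation}
\begin{equation}
\theta_k=\frac2{k+6},\qquad\eta_k=\frac{k+5}{80},\qquad\Gamma_k=\prod_{j<k}(1-\theta_j)=\frac{20}{(k+4)(k+5)} .
\end{equation}
Let $\bar A=\frac1n\sum_xA_x(\id)$ and $\omega=(\Tr\bar A^\beta)^{1/b}$. Initialize
\[
S=\delta\id+\omega\bar A,\qquad w_x=\omega/n,\qquad p_x=1/n .
\]
The weights $p$ are not renormalized during the run. For $k=0,\dots,N-1$, perform the following steps with $\theta=\theta_k$ and $\eta=\eta_k$.
\begin{enumerate}
\item \textit{Repair.} Increase $(S,w)$, without increasing $f$, until $h_x(S^{-b})\le1+b\theta$ for all $x$.
\item \textit{Output update.} Find $A_x\in\cA_x$ such that $T=(1-\theta)S+\theta\sum_xp_xA_x$ and $Z_k=T^{-b}$ satisfy
\begin{equation}\label{eq:resp}
h_x(Z_k)-\Tr A_xZ_k\le b\varepsilon/8\qquad\text{for all }x .
\end{equation}
\item \textit{Input update.} Let $g_x=(1-\Tr A_xZ_k)/b$ and $p_x'=\min\{d,\ p_xe^{-\eta g_x}\}$.
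\item \textit{Averaging.} Replace $S$ by $(1-\theta)S+\theta\sum_xp'_xA_x$, $w$ by $(1-\theta)w+\theta p'$, and $p$ by $p'$.
\end{enumerate}
Let $\bar Z$ be the average of the $Z_k$ with weights proportional to $k+5$. Return
\[
\hat p=w/|w|,\qquad\hat\sigma=\bar Z^{-1/s}/\Tr\bar Z^{-1/s}.
\]

\subsection{Updating Formulae for the Inner Steps}
\subsubsection{Repair}
While $v:=\max_x(h_x(S^{-b})-1)/b$ exceeds $\theta$, perform the following \textit{round}. Fix $A_x=A_x(S^{-b})$, and for vectors $\nu\ge0$ define
\[
\gamma_x(\nu)=\frac1b\Bigl(1-\Tr A_x\bigl(S+\textstyle\sum_{x'}\nu_{x'}A_{x'}\bigr)^{-b}\Bigr).
\]
Start from $\nu=0$, and call $x$ \textit{active} if $\gamma_x(\nu)<-v/2$. While active symbols exist, update all of them simultaneously by
\begin{equation}
\nu_x\leftarrow\max\{\nu_*,2\nu_x\},\qquad\nu_*=\frac{\theta\,\Gamma_N\mu}{4n}.
\end{equation}
When none is left, add $\sum_x\nu_xA_x$ to $S$ and $\nu$ to $w$.

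\subsubsection{Output update}
For $z=1$, take $A_x=\rho_x^\alpha$, for which the left side of \eqref{eq:resp} is zero.
For $z=\alpha$, put $\kappa=\max\{\alpha,\alpha/(\alpha-1)\}$ and start from $Z=\id$. Compute $A_x=A_x(Z)$ and $T=(1-\theta)S+\theta\sum_xp_xA_x$, and stop if \eqref{eq:resp} holds. Otherwise set
\begin{equation}\label{eq:inner}
P=Z^{1/2}TZ^{1/2},\qquad Q=P^{-1/2}\bigl(P^{1/2}Z^{-1/s}P^{1/2}\bigr)^{1/2}P^{-1/2},\qquad Z\leftarrow Z^{1/2}Q^{1/\kappa}Z^{1/2},
\end{equation}
and repeat. The matrix $Q$ is a matrix geometric mean. Fixed-point iterations of a related form have been used for Bures projections \cite{BRT}.

Every step keeps $(S,w)$ $\delta$-admissible, because $\cA_x$ is convex. Every step also keeps $S\ge\Gamma_N\delta\id$, and $T$ obeys the same lower bound.

\subsection{Global Convergence Properties}
A \textit{pass} consists of $O(n)$ sums, products, traces, and powers of $d\times d$ matrices, together with $O(n)$ scalar operations, all computed exactly.
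For a classical channel it costs a number of scalar operations linear in the number of nonzero entries of $W$.
Put $\kappa=1$ if $z=1$, and let
\[
L=\log\frac{\alpha^2nd}{(\alpha-1)\varepsilon}.
\]
All constants in $O(\cdot)$ below are absolute, and $\tilde O$ hides powers of $L$.

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $z\in\{1,\alpha\}$, and $\varepsilon\in(0,1]$. For every cq channel as above, the algorithm returns $(\hat p,\hat\sigma)$ with
\begin{equation}\label{eq:main}
I(\hat p)\le C_\alpha\le\max_xD_x(\hat\sigma)\le I(\hat p)+\varepsilon .
\end{equation}
The number of passes is
\begin{align}
&O\Bigl(\max\Bigl\{\alpha,\frac{\alpha}{\alpha-1}\Bigr\}\Bigl(L^2+L\sqrt{\frac{\log(nd)}{\varepsilon}}\Bigr)\Bigr)&&\text{for }z=\alpha\text{ (sandwiched)},\\
&O\Bigl(L^2+L\sqrt{\frac{\log(nd)}{\alpha\varepsilon}}\Bigr)&&\text{for }z=1\text{ (classical or Petz)}.\label{eq:classical}
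\end{align}
\end{theorem}

The proof rests on three lemmas. The first two bound the work in the inner steps.

\begin{lemma}\label{lem:repair}
A repair round takes $O(L)$ passes and does not increase $f$. It adds less than $2n$ to $|w|$, and it ends with $h_x(S^{-b})\le1+bv(1-\frac1{2z})$ for all $x$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $z=\alpha$ and $V=\Tr S+|p|+d$. After Step~1, the iteration \eqref{eq:inner} achieves \eqref{eq:resp} within $O(\kappa(L+\log V))$ passes.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

The third lemma supplies the factor $\theta^2$ that acceleration requires. It does not assume that $\sum_xp_xA_x$ is bounded by a multiple of $S$.

\begin{lemma}\label{lem:cancel}
Let $S>0$, $A_x\ge0$, $0<\theta\le1/3$, $p_x>0$, and $0\le p'_x\le2p_x$. Put
\[
T=(1-\theta)S+\theta\sum_xp_xA_x,\qquad S'=(1-\theta)S+\theta\sum_xp'_xA_x .
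\]
Then
\begin{equation}
\cB(S',T)-(1-\theta)\cB(S,T)\le6\theta^2\sum_x\frac{(p'_x-p_x)^2}{p_x}\Tr A_xS^{-b}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cancel}.
\end{proof}

Theorem~\ref{thm:main} is deduced from these lemmas in Appendix~\ref{app:main}.

\section{Comparison of Algorithms for $\alpha$-Capacity}
In this section the channel is classical and $z=1$, so that $\beta=1/\alpha$ and
\[
I^{\rm S}_\alpha(p)=\frac1b\log\sum_y\Bigl(\sum_xp_xW(y|x)^\alpha\Bigr)^\beta .
\]
Algorithm S1 multiplies $p_x$ by $a_x^{1/b}$ and normalizes, where $a_x=\sum_yW(y|x)^\alpha(\sum_{x'}p_{x'}W(y|x')^\alpha)^{-b}$.
Its rate $1/N$ cannot be improved by a sharper analysis.

\begin{prop}\label{prop:S1}
For every $\alpha>1$ and $R\ge1$ there is a $3\times3$ channel on which S1, started from the uniform distribution, has $C_\alpha-I^{\rm S}_\alpha(p)\ge1/(1600\alpha R)$ after $R$ iterations.
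\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Next, call a deterministic algorithm \textit{symmetric} if it has the following form.
Each input symbol and each output symbol carries a state of arbitrary size. All inputs start in one state, and all outputs start in another.
Two symbols $x$ and $y$ are neighbors if $W(y|x)>0$.
In one round, each symbol updates its state by a common rule. The rule may use the symbol's own state, the multiset of pairs (channel entry, neighbor's state), and the multiset of all states.
At the end, $\hat p_x$ is a function of the state of $x$.
S1 with uniform initialization is symmetric, as is our algorithm on a classical channel. Each uses $O(1)$ rounds per iteration or pass.

\begin{theorem}\label{thm:lower}
For every $\alpha>1$ and $R\ge1$ there is a channel with $2R+1$ inputs and $2R+2$ outputs on which every symmetric algorithm with $R$ rounds satisfies
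\[
C_\alpha-I^{\rm S}_\alpha(\hat p)\ge\frac1{8\alpha(R+1)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The proof is an indistinguishability argument of the kind used in distributed computing \cite{KMW}.
\end{proof}

Since $I^{\rm C}_\alpha\le I^{\rm LP}_\alpha\le I^{\rm S}_\alpha$, the same bound holds for the other two types of MI.
Thus \eqref{eq:classical} is optimal among symmetric algorithms up to powers of $L$.
Theorem~\ref{thm:lower} says nothing about algorithms that use symbol labels or return only a value.

\section{Conclusion}
For $\alpha>1$, we extended the reverse-channel characterizations of $\alpha$-MI to cq channels with the sandwiched divergence. We also computed the classical and sandwiched $\alpha$-capacity in $\tilde O(1/\sqrt\varepsilon)$ passes for each fixed order.
These are worst-case bounds in exact arithmetic, and we have not compared running times numerically.
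We do not know whether the factor $\max\{\alpha,\alpha/(\alpha-1)\}$ is necessary in the sandwiched case.

\appendices
\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}
Here $s=1-1/\alpha$. Fix a reverse channel $M$ built from $(\tau_x)$. For $\sigma>0$ define
\[
t_x(\sigma)=\Tr(\sigma^{s/2}M_x\sigma^{s/2})^{1/s}=\Tr\bigl(\tau_x^{s/2}\,\tau^{-s/2}\sigma^s\tau^{-s/2}\,\tau_x^{s/2}\bigr)^{1/s}.
\]
By Epstein's theorem, $\sum_xt_x$ is concave. At $\sigma=\tau$ it equals $\Tr\tau$.
Let $\Delta$ be Hermitian, and let $\Delta_s$ be the derivative of $\sigma^s$ at $\tau$ in the direction $\Delta$. The derivative of $\sum_xt_x$ at $\tau$ in this direction is
\[
\frac1s\sum_x\Tr\bigl[\tau_x\tau^{-s/2}\Delta_s\tau^{-s/2}\bigr]=\frac1s\Tr\tau^{1-s}\Delta_s=\Tr\Delta .
\]
Hence $\sum_xt_x(\sigma)\le\Tr\sigma$. For every state $\sigma>0$, H\"older's inequality now gives
\begin{equation}\label{eq:holder}
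\Tr\rho_xM_x\le e^{sD_x(\sigma)}t_x(\sigma)^s,\qquad\sum_xt_x(\sigma)\le1 .
\end{equation}
Write $D_x=D_x(\sigma)$. For vectors $q\ge0$ with $|q|\le1$, the H\"older and Gibbs inequalities give
\begin{align}
\frac1s\log\sum_xp_x^{1/\alpha}e^{sD_x}q_x^s&\le\frac1{\alpha-1}\log\sum_xp_xe^{(\alpha-1)D_x},\label{eq:sc1}\\
H(p)+\frac1s\sum_xp_x\log(e^{sD_x}q_x^s)&\le\sum_xp_xD_x,\\
\frac1b\log\sum_x(p_xe^{sD_x}q_x^s)^\beta&\le\frac1s\log\sum_xp_xe^{sD_x}.\label{eq:sc3}
\end{align}
Equality holds for the distribution $q_x\propto p_xe^{tD_x}$, with $t=\alpha-1$, $0$, and $s$, respectively.
Together with \eqref{eq:holder}, this shows that no reverse channel gives a value above the corresponding MI.

For attainment, fix one of these three values of $t$. The infimum defining $I^{(t)}(p)$ is attained at some $\sigma>0$. Indeed, all $D_x$ are nonnegative, and $\sum_xh_x(\sigma^{-s})\ge d^{-1}\Tr[(\sum_x\rho_x)\sigma^{-s}]$ diverges as $\sigma$ approaches the boundary.
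Parametrize states as $Z^{-1/s}/\Tr Z^{-1/s}$, so that $D_x=\frac1s\log h_x(Z)+\log\Tr Z^{-1/s}$. Stationarity at $Z=\sigma^{-s}$ reads
\[
\sum_xq_x\frac{A_x(Z)}{h_x(Z)}=Z^{-1/s-1},\qquad q_x\propto p_xe^{tD_x(\sigma)} .
\]
By \eqref{eq:grad}, the matrices $\tau_x=q_xG_x^\alpha/h_x(Z)^\alpha$ therefore sum to $\sigma$.
Their reverse channel satisfies $\Tr\rho_xM_x=\Tr G_x\tau_x^s=q_x^se^{sD_x(\sigma)}$. This is the equality case of \eqref{eq:sc1}--\eqref{eq:sc3}. \qed

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}
The function $\nu\mapsto f(S+\sum_x\nu_xA_x,\,w+\nu)$ is convex, with partial derivatives $\gamma_x(\nu)$. Each $\gamma_x$ is increasing and concave in $\nu$, and $\gamma_x(0)\ge-v$. In particular, the active set can only shrink.

We claim that every coordinate raised in an update still has $\gamma_x<0$ afterwards. By convexity, $f$ then does not increase.

Consider the first update. From $\Tr A_xS^{-b}\le1+bv$ and $S^\beta\ge\Gamma_N\mu\id$, we obtain $A_x\le(1+bv)S^b\le(1+bv)S/(\Gamma_N\mu)$.
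Hence the added matrix is at most $\theta(1+bv)S/4\le(v/2)S$.
An active $x$ has $\Tr A_xS^{-b}>1+bv/2\ge(1+v/2)^b$, so its derivative remains negative.

In a later update from $\nu$ to $\nu'$, we have $\nu'\le2\nu$. For active $x$, monotonicity and concavity give
\[
\gamma_x(\nu')\le\gamma_x(2\nu)\le2\gamma_x(\nu)-\gamma_x(0)<-v+v=0 .
\]
This proves the claim.

By \eqref{eq:dom} and $\Tr A_x^\beta\le1$, a symbol with $\nu_x\ge1$ has $\gamma_x(\nu)\ge0$. So $\nu_x<2$ throughout, and there are at most $2+\log_2(1/\nu_*)=O(L)$ updates.

Let $Z=S^{-b}$ at the start of the round, and let $Z'\le Z$ be its value at the end. No symbol is active at the end, so $\Tr A_xZ'\le1+bv/2$ for all $x$. Moreover,
\[
h_x(Z')^z\le h_x(Z)^{z-1}\Tr A_xZ' .
\]
This is an identity for $z=1$. For $z=\alpha$ it follows from \eqref{eq:ALT} with $M=Z^{-1/2}Z'Z^{-1/2}\le\id$, since $M^\alpha\le M$.
The AM--GM inequality now gives
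\[
h_x(Z')\le\Bigl(1-\frac1z\Bigr)(1+bv)+\frac1z\Bigl(1+\frac{bv}2\Bigr)=1+bv\Bigl(1-\frac1{2z}\Bigr).
\]
\qed

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Here $s<1$, $\beta>1/2$, and $\kappa=\max\{\alpha,1/s\}$. Define
\[
J(Z)=(1-\theta)\Tr SZ+\theta\sum_xp_xh_x(Z)+s\Tr Z^{-1/s}.
\]
At the current $Z$, let $T,P,Q$ be as in \eqref{eq:inner}, and put $\sigma=Z^{-1/s}$ (not normalized). Then $J(Z)=\Tr P+s\Tr\sigma$. Also
\[
F:=\Tr(P^{1/2}\sigma P^{1/2})^{1/2}=\Tr PQ=\Tr\sigma Q^{-1}.
\]
Let $\Omega=\Tr P+\Tr\sigma-2F$.

\textit{Descent.} Put $M=Q^{1/\kappa}$ and $Z^+=Z^{1/2}MZ^{1/2}$. The matrix $\pi_x=Z^{1/2}A_x(Z)Z^{1/2}/h_x(Z)$ is a state. By \eqref{eq:ALT}, the power-mean inequality, and $t^{1/\kappa}\le1+(t-1)/\kappa$,
\[
\frac{h_x(Z^+)}{h_x(Z)}\le(\Tr\pi_xM^\alpha)^{1/\alpha}\le(\Tr\pi_xQ)^{1/\kappa}\le1+\frac1\kappa\Tr\pi_x(Q-\id).
\]
For the linear term of $J$, use $M-\id\le(Q-\id)/\kappa$.
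For the last term, the Araki--Lieb--Thirring inequality gives $\Tr(Z^+)^{-1/s}\le\Tr\sigma M^{-1/s}$, and $s(M^{-1/s}-\id)\le(Q^{-1}-\id)/\kappa$ because $\kappa\ge1/s$.
Adding these bounds yields
\begin{equation}\label{eq:descent}
J(Z^+)-J(Z)\le\frac1\kappa\bigl(\Tr P(Q-\id)+\Tr\sigma(Q^{-1}-\id)\bigr)=-\frac\Omega\kappa .
\end{equation}

\textit{Gap.} For every $Z'>0$, equation \eqref{eq:fenchel} gives $J(Z')\ge\Tr TZ'+s\Tr(Z')^{-1/s}\ge(1+s)\Tr T^\beta$. It also gives
\[
J(Z)-(1+s)\Tr T^\beta=b\,\cB(T,Z^{-1/b}).
\]
Now $F=\|T^{1/2}\sigma^{(1-s)/2}\|_1$. H\"older's inequality with exponents $2/(1+s)$ and $2/(1-s)$, followed by AM--GM, gives $2F\le(1+s)\Tr T^\beta+(1-s)\Tr\sigma$. Therefore
\begin{equation}\label{eq:gap}
J(Z)-\inf J\le b\,\cB(T,Z^{-1/b})\le\Omega .
\end{equation}
We have $\inf J\ge0$ and $J(\id)\le V$. By \eqref{eq:descent} and \eqref{eq:gap}, after $j$ iterations
\[
J(Z)-\inf J\le(1-1/\kappa)^jV,\qquad b\,\cB(T,Z^{-1/b})\le\kappa(1-1/\kappa)^jV .
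\]

\textit{Stopping.} We have $\Tr T\le V$, since $\Tr A_x\le h_x(\id)\le1$. We also have $\Tr\sigma\le V/s$, since $J$ decreases. So both $T$ and $Z^{-1/b}=\sigma^{1/\beta}$ are at most $(V/s)^2\id$. By (H2),
\[
\cB(T,Z^{-1/b})\ge\tfrac12(s/V)^4\|T-Z^{-1/b}\|_2^2 .
\]
Recall that $T\ge\Gamma_N\delta\id\ge\Gamma_N\mu^2\id$. With $\xi=\varepsilon/48$, it follows that after $O(\kappa(L+\log V))$ iterations
\[
(1-\xi)T\le Z^{-1/b}\le(1+\xi)T .
\]
Operator monotonicity then gives
\[
h_x(T^{-b})\le(1+\xi)^b\Tr A_xZ\le\Bigl(\frac{1+\xi}{1-\xi}\Bigr)^b\Tr A_xT^{-b}\le(1+3b\xi)\Tr A_xT^{-b}.
\]
After Step~1, $\Tr A_xT^{-b}\le(1-\theta)^{-b}(1+b\theta)\le2$. Hence \eqref{eq:resp} holds. \qed

\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
Write $p'_x=p_x(1-m_x)$, where $|m_x|\le1$, and set
\[
Y=\theta\sum_xp_xA_x,\qquad\Delta=\theta\sum_xp_xm_xA_x,\qquad\Xi=\theta\sum_xp_xm_x^2A_x,\qquad q=\Tr S^{-b}\Xi .
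\]
We must show that $\cB(S',T)\le(1-\theta)\cB(S,T)+6\theta q$.

For $t\in[0,1]$, let $T_t=T-t\Delta$ and $H_t=H_{T_t}$. Since $\Delta\le Y$,
\begin{equation}\label{eq:Tt}
T_t\ge(1-\theta)S+(1-t)Y .
\end{equation}
By (H1) and $2m_xm_{x'}\le m_x^2+m_{x'}^2$, we have $H_t[\Delta,\Delta]\le H_t[Y,\Xi]$. Thus
\begin{equation}\label{eq:B0}
\cB(S',T)\le\int_0^1(1-t)H_t[Y,\Xi]\,dt .
\end{equation}
By (H3) and \eqref{eq:Tt}, $H_t[T_t,\Xi]=\Tr T_t^{-b}\Xi\le q/(1-\theta)$. Using (H1) and \eqref{eq:Tt} again, we obtain
\begin{equation}\label{eq:two}
(1-t)H_t[Y,\Xi]\le\frac q{1-\theta},\qquad H_t[S,\Xi]\le\frac q{(1-\theta)^2}.
\end{equation}
The first of these inequalities and \eqref{eq:B0} give
\begin{equation}\label{eq:B1}
\cB(S',T)\le q/(1-\theta).
\end{equation}

For a second bound, let $G=Y-\Xi$, so that $0\le G\le Y$. By (H2) and (H1),
\[
2\theta H_t[S,G]\le H_t[G,G]+\theta^2H_t[S,S]\le H_t[Y,G]+\theta^2H_t[S,S].
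\]
Since $T-S=Y-\theta S$, this rearranges to
\begin{equation}\label{eq:key}
H_t[Y,\Xi]\le H_t[T-S,T-S]+2\theta H_t[S,\Xi].
\end{equation}
Let $U_t=(1-t)T+tS$. Then $U_t\le S+(1-t)Y$, so $T_t\ge(1-\theta)U_t$ by \eqref{eq:Tt}. By (H2),
\[
H_t[T-S,T-S]\le(1-\theta)^{-2}H_{U_t}[T-S,T-S].
\]
Substituting this, \eqref{eq:key}, and the second inequality of \eqref{eq:two} into \eqref{eq:B0} gives
\begin{equation}\label{eq:B2}
\cB(S',T)\le(1-\theta)^{-2}\bigl(\cB(S,T)+\theta q\bigr).
\end{equation}
Finally, average \eqref{eq:B2} and \eqref{eq:B1} with weights $(1-\theta)^3$ and $1-(1-\theta)^3\le3\theta$:
\[
\cB(S',T)\le(1-\theta)\cB(S,T)+\theta q+\frac{3\theta q}{1-\theta}\le(1-\theta)\cB(S,T)+6\theta q .
\]
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $f_k$ and $p^{(k)}$ be the values of $f(S,w)$ and $p$ at the start of iteration $k$; the index $N$ denotes the final values.
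For nonnegative vectors, let $\KL(u\|p)=\sum_x(u_x\log\frac{u_x}{p_x}-u_x+p_x)$. Define
\[
\Lambda(u,Z)=\frac1b\sum_xu_x\bigl(1-h_x(Z)\bigr)-\frac1\beta\Tr Z^{-1/s},
\]
which is concave in $Z$ for $u\ge0$.

\textit{Initial point.} We have $\Tr S^\beta\ge\omega=|w|$, so $-\beta f_0\ge\omega$. Proposition~\ref{prop:weak} gives $\omega\le E\le d$. We claim that
\begin{equation}\label{eq:init}
\omega/E\ge1-\beta(2+\log n),\qquad h_x(S^{-b})\le\max\{n,1/\mu\}.
\end{equation}
For $z=\alpha$, the first inequality holds because $\beta>1/2$. The second holds because $h_x(S^{-b})\le\delta^{-b}=\mu^{-s}$.

For $z=1$, put $Y=\sum_x\rho_x^\alpha$. By \eqref{eq:dom}, $h_x(Y^{-b})\le1$. The state proportional to $Y^\beta$ then shows that $E\le\Tr Y^\beta=n^\beta\omega^b$. Since $E\ge1$, we obtain $\omega\ge En^{-1/s}$. Therefore
\[
1-\omega/E\le\min\{1,(\log n)/s\}\le\beta(1+\log n).
\]
Also $S\ge(\omega/n)\rho_x^\alpha$, so $h_x(S^{-b})\le(n/\omega)^b\le n$. This proves \eqref{eq:init}.

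\textit{One iteration.} Let $(S,w)$ be the pair after Step~1 and $(S',w')$ the pair after Step~4. Both $T$ and $S'$ are at least $(1-\theta)S$. Since $\theta\le1/3$,
\begin{equation}\label{eq:drift}
\max\{h_x(T^{-b}),\,h_x((S')^{-b})\}\le\Bigl(1+\frac{b\theta}{1-\theta}\Bigr)(1+b\theta)\le1+3b\theta .
\end{equation}
Hence $g_x\ge-3\theta$. As $\theta\eta\le1/40$, we get $p'_x\le2p_x$. Consequently,
\[
\KL(p'\|p)\ge\sum_x\frac{(p'_x-p_x)^2}{4p_x}.
\]
Expanding $\phi(S')$ and $\phi(S)$ around $T$ gives the identity
\[
f(S',w')-(1-\theta)f(S,w)=\theta\Bigl(\langle g,p'\rangle-\frac1\beta\Tr T^\beta\Bigr)+\cB(S',T)-(1-\theta)\cB(S,T).
\]
After Step~1, $\Tr A_xS^{-b}\le4/3$. By Lemma~\ref{lem:cancel}, the last two terms together are at most $32\theta^2\KL(p'\|p)$.

The vector $p'$ minimizes $\eta\langle g,\cdot\rangle+\KL(\cdot\|p)$ over $[0,d]^n$. Its optimality condition gives, for every $u\in[0,d]^n$,
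\[
\eta\langle g,p'-u\rangle\le\KL(u\|p)-\KL(u\|p')-\KL(p'\|p).
\]
Moreover, $\theta/\eta=8\Gamma_{k+1}\ge40\theta^2$, so the terms $\KL(p'\|p)$ can be dropped.
By \eqref{eq:resp}, $\langle g,u\rangle-\Tr T^\beta/\beta\le\Lambda(u,Z_k)+\varepsilon|u|/8$. Since Step~1 does not increase $f$,
\begin{equation}\label{eq:step}
f_{k+1}\le(1-\theta_k)f_k+\theta_k\Bigl(\Lambda(u,Z_k)+\frac{\varepsilon|u|}8\Bigr)+8\Gamma_{k+1}\bigl(\KL(u\|p^{(k)})-\KL(u\|p^{(k+1)})\bigr).
\end{equation}

\textit{Accuracy.} Divide \eqref{eq:step} by $\Gamma_{k+1}$ and sum over $k$. The weights $\theta_k/\Gamma_{k+1}=(k+5)/10$ add up to $1/\Gamma_N-1$. Writing $\Gamma=\Gamma_N$ and using concavity of $\Lambda$, we obtain
\begin{equation}\label{eq:sum}
f_N\le\Gamma f_0+(1-\Gamma)\Bigl(\Lambda(u,\bar Z)+\frac{\varepsilon|u|}8\Bigr)+8\Gamma\,\KL(u\|p^{(0)}).
\end{equation}
Let $x$ maximize $D_x(\hat\sigma)$, and put $\zeta=D_x(\hat\sigma)-C_\alpha\ge0$. Let $u$ have the entry $E$ at $x$ and zeros elsewhere. Then $u\in[0,d]^n$ and $\KL(u\|p^{(0)})\le E\log(nd)$.

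Put $\varrho=\Tr\bar Z^{-1/s}$, so that $D_x(\hat\sigma)=\frac1s\log h_x(\bar Z)+\log\varrho$. By AM--GM,
\[
-\frac{\beta\Lambda(u,\bar Z)}E=\frac{b\varrho/E+\beta h_x(\bar Z)-\beta}b\ge\frac{e^{b\zeta}-\beta}b\ge1+\zeta .
\]
Multiply \eqref{eq:sum} by $-\beta/E$, and apply \eqref{eq:init} and \eqref{eq:weak}. Since $d\delta^\beta/b=\varepsilon/8$,
\[
\bigl(1-e^{I(\hat p)-C_\alpha}\bigr)+(1-\Gamma)\zeta\le\beta\Gamma\bigl(2+9\log(nd)\bigr)+\frac\varepsilon4\le\frac\varepsilon2 .
\]
The last step uses $2+9\log(nd)\le11\log(nd)$ and $\Gamma\le20/N^2$.
Both terms on the left are nonnegative, and $\Gamma\le1/2$. Since $-\log(1-t)\le2t$ on $[0,1/2]$, we conclude that $C_\alpha-I(\hat p)+\zeta\le\varepsilon$. This proves \eqref{eq:main}.

\textit{Number of passes.} By \eqref{eq:init} and Lemma~\ref{lem:repair}, the first repair takes $O(zL)$ rounds.
By \eqref{eq:drift}, each later repair starts with $v\le3\theta_{k-1}\le4\theta_k$, so it takes $O(z)$ rounds.
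Throughout the run, $|p|\le nd$ and
\[
\Tr S\le d\delta+|w|\le d+nd+O\bigl(nz(L+N)\bigr).
\]
Hence $\log V=O(L)$ in Lemma~\ref{lem:inner}. Since $z\le\kappa$, the total is $O(\kappa L(L+N))$ passes. Finally, $\beta=1/\alpha$ for $z=1$ and $\beta<1$ for $z=\alpha$, which gives the stated bounds. \qed

\section{Proofs of Proposition~\ref{prop:S1} and Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:S1}]
Let $\lambda=1/(8R)$. Take two rows equal to $(1-\lambda,\lambda,0)$ and a third equal to $(1-\lambda,0,\lambda)$. With $t=p_3$,
\[
e^{bI^{\rm S}_\alpha(p)}=1-\lambda+\lambda\psi(t),\qquad\psi(t)=t^\beta+(1-t)^\beta .
\]
Here $a_3=1-\lambda+\lambda t^{-b}$ and $a_1=a_2=1-\lambda+\lambda(1-t)^{-b}\ge1$.
While $t\in[1/3,1/2]$, an iteration multiplies $t/(1-t)$ by a factor between $1$ and $(1+\lambda(3^b-1))^{1/b}\le e^{2\lambda}$.
The initial ratio is $1/2$, and $e^{1/4}/2<2/3$. So $t\le2/5$ after $R$ iterations.
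Since $\psi''\le-2\beta b$, we have $\psi(1/2)-\psi(t)\ge\beta b/100$. Since $e^{bC_\alpha}\le2$, the error is at least $\lambda\beta/200=1/(1600\alpha R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=2R+2$, and let $W(x|x)=W(x+1|x)=1/2$ for $x=1,\dots,d-1$. If $p$ induces the output distribution $q$, then
\[
I^{\rm S}_\alpha(p)=\log(d/2)-D_\beta(q\|u),
\]
where $u$ is uniform and $D_\beta$ is the R\'enyi divergence of order $\beta=1/\alpha$.
The input $p^*$ with mass $2/d$ on each odd symbol induces $u$. Hence $C_\alpha=\log(d/2)$.

The neighbor graph is a path with equal weights. By induction on $j$, after $j$ rounds all inputs at distance at least $j$ from both ends share one state, and so do all such outputs. It follows that $\hat p_R=\hat p_{R+1}$.

Put $e=\hat p-p^*$, so that $|e_R-e_{R+1}|=2/d$, and let $q$ be induced by $\hat p$.
Then $e_R/2$ is an alternating sum of the numbers $q_y-1/d$ over $y\le R$. Likewise, $e_{R+1}/2$ is an alternating sum over $y\ge R+2$. Therefore $\|q-u\|_1\ge1/d$.
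For $0<\beta\le1$, we have $D_\beta(q\|u)\ge\frac\beta2\|q-u\|_1^2$ \cite[Thm 31]{vEH}. So the error is at least $\beta/(2d^2)=1/(8\alpha(R+1)^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{csiszar} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, 1995.
\bibitem{AM} G. Aishwarya and M. Madiman, ``Conditional R\'enyi entropy and the relationships between R\'enyi capacities,'' \emph{Entropy}, vol. 22, no. 5, 2020.
\bibitem{MO} M. Mosonyi and T. Ogawa, ``Strong converse exponent for classical-quantum channel coding,'' \emph{Commun. Math. Phys.}, vol. 355, 2017.
\bibitem{arimoto} S. Arimoto, ``Computation of random coding exponent functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 6, 1976.
\bibitem{KKY} A. Kamatsuka, K. Kazama, and T. Yoshida, ``Alternating optimization approach for computing $\alpha$-mutual information and $\alpha$-capacity,'' arXiv:2404.10950.
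\bibitem{KY} A. Kamatsuka and T. Yoshida, ``Several representations of $\alpha$-mutual information and interpretations as privacy leakage measures,'' arXiv:2501.10099.
\bibitem{tsai} C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li, ``Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure,'' arXiv:2409.02640.
\bibitem{burri} L. Burri, ``Alternating minimization for computing doubly minimized Petz R\'enyi mutual information,'' arXiv:2507.05205.
\bibitem{CTL} C.-N. Chu, W.-F. Tseng, and Y.-H. Li, ``Algorithms for computing the Petz-Augustin capacity,'' arXiv:2601.06492.
\bibitem{LC} Y.-H. Lai and H.-C. Cheng, ``A mirror-descent algorithm for computing the Petz-R\'enyi capacity of classical-quantum channels,'' arXiv:2601.10558.
\bibitem{CL} C.-N. Chu and Y.-H. Li, ``Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework,'' arXiv:2610.16335.
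\bibitem{DK} J. Diakonikolas and G. Kornowski, ``Nearly-tight oracle complexity of packing and covering linear programs,'' arXiv:2611.30805.
\bibitem{YCL} J.-K. You, H.-C. Cheng, and Y.-H. Li, ``Minimizing quantum R\'enyi divergences via mirror descent with Polyak step size,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{HSF} K. He, J. Saunderson, and H. Fawzi, ``Operator convexity along lines, self-concordance, and sandwiched R\'enyi entropies,'' preprint, 2025.
\bibitem{AT} A. Auslender and M. Teboulle, ``Interior gradient and proximal methods for convex and conic optimization,'' \emph{SIAM J. Optim.}, vol. 16, no. 3, 2006.
\bibitem{AO} J. M. Aguirre and D. M. Ostrovskii, ``Entropy-smooth convex optimization cannot be accelerated,'' arXiv:2607.27476.
\bibitem{LN} M. Luby and N. Nisan, ``A parallel approximation algorithm for positive linear programming,'' in \emph{Proc. ACM STOC}, 1993.
\bibitem{araki} H. Araki, ``On an inequality of Lieb and Thirring,'' \emph{Lett. Math. Phys.}, vol. 19, 1990.
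\bibitem{epstein} H. Epstein, ``Remarks on two theorems of E. Lieb,'' \emph{Commun. Math. Phys.}, vol. 31, 1973.
\bibitem{pisier} G. Pisier, ``Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps,'' \emph{Ast\'erisque}, vol. 247, 1998.
\bibitem{HT} M. Hayashi and M. Tomamichel, ``Correlation detection and an operational interpretation of the R\'enyi mutual information,'' \emph{J. Math. Phys.}, vol. 57, 2016.
\bibitem{BRT} S. Brahmachari, R. Rubboli, and M. Tomamichel, ``A fixed-point algorithm for matrix projections with applications in quantum information,'' preprint, 2023.
\bibitem{KMW} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``Local computation: Lower and upper bounds,'' \emph{J. ACM}, vol. 63, no. 2, 2016.
\bibitem{vEH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 7, 2014.
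\end{thebibliography}
\end{document}
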